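\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Stochastic Shortest Path Problem:\\ Exact flux decomposition in NC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we parallelize the flux decomposition theorem of Guillot and Stauffer \cite{GS}. That theorem writes any feasible flux of a stochastic shortest path instance with $m$ actions as a mixture of at most $m$ proper, deterministic and stationary policies plus a transition cycle, and its proof extracts the policies one by one. We compute an exact decomposition deterministically in depth $(\varepsilon^{-1}\log m)^{O(1)}$ with $(m/\varepsilon)^{O(1)}$ arithmetic operations. It has at most $(1+\varepsilon)d$ terms, where $d\le m$ is the number of terms given by Carath\'eodory's theorem. No assumption is made on the transition probabilities. It follows that (a) decomposition with $(1+\varepsilon)d$ terms is in NC for every fixed $\varepsilon>0$, (b) the original bound of $m$ terms is attained in NC when $m$ is within a polylogarithmic factor of the number of visited states, and (c) the original theorem is the case $\varepsilon=1/(2m)$. The main tool is a parallel algorithm that makes many inequalities of a polyhedron exactly tight at once, provided that its dimension is not much smaller than its number of inequalities.
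\end{abstract}

\section{Introduction}

In the Stochastic Shortest Path problem (SSP), a controller steers a system towards a target state by choosing actions with random outcomes \cite{BT}. A policy is summarized by its {\em flux}, the expected number of times it uses each action, and the flux determines its expected cost for every cost vector. In general a policy randomizes at every step. A flux decomposition replaces this by a single lottery, drawn at the start, among a few deterministic and stationary policies. We ask whether finding such a lottery is an inherently sequential task.

We use the notation of \cite{GS}. The states are $0,1,\dots,n$, where $0$ is the target, and the actions are $0,1,\dots,m$. The actions are partitioned into nonempty sets $\A(i)$, one per state, with $\A(0)=\{0\}$. We assume $m\ge2$. Action $a$ leads to state $i$ with probability $p(i|a)$. For $a,i\ge1$, let $P(a,i)=p(i|a)$, and let $J(a,i)$ be $1$ if $a\in\A(i)$ and $0$ otherwise. Fix an initial state $s\ne0$. A policy $\Pi$ is {\em proper} if its flux $x^\Pi\in\R^m$, starting from $s$, is finite. This flux then lies in
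\[
P_s:=\{x\ge0:(J-P)^Tx=e_s\}.
\]
A {\em transition cycle} is a solution of $(J-P)^Tz=0$, $z\ge0$. We call it {\em elementary} if it spans an extreme ray of this cone.

\subsection*{Literature review}

Guillot and Stauffer \cite{GS} proved that every $x\in P_s$ can be written, in strongly polynomial time, as a transition cycle plus a convex combination of the fluxes of at most $m$ proper, deterministic and stationary policies. Their treatment of the SSP rests on this theorem. Feinberg and Rothblum \cite{FR} had earlier given an efficient splitting algorithm for absorbing Markov Decision Processes, in which consecutive policies differ in one state. Both results are effective forms of the theorems of Minkowski, Weyl and Carath\'eodory; see \cite[Appendix A]{DKNOV} for general polyhedra. Both algorithms produce one policy per round, and each round depends on the previous one. They can thus need a linear number of rounds even if all the linear algebra is done in parallel. Fast matrix multiplication speeds up pivoting procedures of this type \cite{BM,vdB}, but the pivots remain sequential.

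Finding an optimal policy is P-complete \cite{PT}. So although linear programming is now known to be strongly polynomial (see \cite{LTF} and the references there), a parallel algorithm cannot be expected to optimize over $P_s$. For network flows, there are parallel algorithms that decompose all but a small fraction of a flow \cite{Cohen,AKL}. Random arborescences, which are related to stationary policies through the Markov chain tree theorem, can be sampled in RNC \cite{AHSS}. These results do not give an exact decomposition of a flux with few terms, and we know of no earlier algorithm of polylogarithmic depth that does. On the geometric side, Dobbins \cite{Dobbins} showed by a topological argument that every point of a polytope is the barycenter of a few points in faces of proportionally smaller dimension.

In this paper, we give a deterministic algorithm of polylogarithmic depth whose number of terms is within a factor $1+\varepsilon$ of the Carath\'eodory bound, for every fixed $\varepsilon>0$. In section \ref{sec:frame} we show that every face of the flux cone is described by a number of inequalities proportional to its dimension. In section \ref{sec:main} we deduce the decomposition theorem from a procedure that creates many zero coordinates at once, and section \ref{sec:algo} describes that procedure. It is an exact and parallel form of partial colouring \cite{Spencer,LM}. The main obstacle is exactness: two inequalities can be arbitrarily close to parallel, and we have to decide which one becomes tight. The exponents in our bounds are very large, and the algorithm is not meant to be practical.

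\subsection{Notations and definitions}

We count arithmetic operations, comparisons and operations on indices. The {\em work} of an algorithm is their total number, and its {\em depth} is the number of parallel steps. Throughout, $\Lambda$ is an integer larger than a suitable absolute constant, a fact that we use freely to absorb constants. We put
\[
\alpha:=\Lambda^{-110},\qquad \beta:=2^{-\Lambda^4}.
\]
A deterministic algorithm is {\em fast} if its depth is $\Lambda^{O(1)}$ and its work is polynomial in $\Lambda$ and the dimensions of its input. All dimensions will be $2^{O(\Lambda)}$. Characteristic polynomials, inverses, maximal independent sets of rows, kernels and orthogonal projections can then be computed fast \cite{Berk,BGH}, and so can maximal independent sets in graphs \cite{Luby}. Encoding lengths are discussed in Appendix \ref{app:size}. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $z[I]$ for the restriction of $z$ to $I$.

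Let $L\subseteq\R^N$ be an affine subspace and $Q=L\cap\R^N_+$. For $v\in Q$, the directions of the smallest face of $Q$ containing $v$ form the space
\[
D(v):=\{z: v+z\in L,\ \supp z\subseteq\supp v\}.
\]
We say that $v$ is {\em $\delta$-deep} if $v+z\ge0$ for all $z\in D(v)$ with $\|z\|_\infty\le\delta$. Equivalently, $|z_j|\le v_j\|z\|_\infty/\delta$ for all $z\in D(v)$ and all $j$. A set $R\subseteq\supp v$ {\em controls} $v$ if every vector of $\R v+D(v)$ that is nonnegative on $R$ is nonnegative.

\section{The framework: faces of the flux cone}\label{sec:frame}

To treat policies and transition cycles together, we redirect action $0$ so that it leads to $s$ with probability one. Let $\mathcal K$ be the space of all $z\in\R^{m+1}$ with
\begin{equation}\label{eq:bal}
\sum_{a\in\A(i)}z_a=\sum_a p(i|a)z_a\qquad(i=0,\dots,n),
\end{equation}
and let $\mathcal C=\mathcal K\cap\R_+^{m+1}$. The equation for $i=0$ follows from the others. Hence $(1,x)\in\mathcal C$ if and only if $x\in P_s$, and $(0,z)\in\mathcal C$ if and only if $z$ is a transition cycle.

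For a nonzero $v\in\mathcal C$, let $T(v)=\{z\in\mathcal K:\supp z\subseteq\supp v\}$ and $d(v)=\dim T(v)$. The vector $v$ spans an extreme ray exactly when $d(v)=1$. Let $S_v$ be the set of states with an action in $\supp v$. By (\ref{eq:bal}), the actions of $\supp v$ lead only to states of $S_v$. So $T(v)$ is defined by $|S_v|$ equations, one of which is redundant, and
\begin{equation}\label{eq:dim}
d(v)\ge|\supp v|-|S_v|+1.
\end{equation}

The first lemma is essentially in \cite{GS}.

\begin{lemma}\label{lem:rays}
Let $v\in\mathcal C$ with $d(v)=1$. If $v_0>0$, then $v=v_0(1,x^\Pi)$ for a proper, deterministic and stationary policy $\Pi$ that can be read off $\supp v$. If $v_0=0$, then $v=(0,z)$ for an elementary transition cycle $z$.
\end{lemma}
\begin{proof}
The second claim holds by definition, so let $v_0>0$. By (\ref{eq:dim}), each state of $S_v$ has exactly one action in $\supp v$. These actions define a Markov chain on $S_v$ whose invariant measure is unique up to scaling and has full support. The chain is therefore irreducible, and it contains $0$ and $s$. Let $\Pi$ use these actions on $S_v\setminus\{0\}$ and arbitrary actions elsewhere. Starting from $s$, it stays in $S_v$ and reaches $0$ in finite expected time. Finally, $(1,x^\Pi)\in T(v)=\R v$.\qed
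\end{proof}

Apart from this description of the extreme rays, the algorithm uses only the following property of the SSP.

\begin{lemma}\label{lem:control}
For every nonzero $v\in\mathcal C$, one can compute fast a set $R\subseteq\supp v$ with $|R|\le3d(v)$ such that every $z\in T(v)$ with $z[R]\ge0$ is nonnegative.
\end{lemma}
\begin{proof}
Let $R_1$ consist of the actions of $\supp v$ that share their state with another action of $\supp v$. Then $|R_1|\le2(|\supp v|-|S_v|)\le2d(v)$. Let $R_2$ be a set of $d(v)$ coordinates on which $T(v)$ projects bijectively, and let $R=R_1\cup R_2$.

Take $z\in T(v)$ with $z[R]\ge0$. Let $X=\{a:z_a<0\}$, and let $U$ be the set of states of the actions in $X$. Each of these actions is the only one of its state in $\supp v$. Summing (\ref{eq:bal}) over $U$ gives
\[
\sum_{a\in X}(1-p(U|a))z_a=\sum_{a\notin X}p(U|a)z_a .
\]
The terms on the left are nonpositive and those on the right are nonnegative, so all of them vanish. Thus no action of $X$ leaves $U$, and no other action with $z_a\neq0$ enters $U$. It follows that the negative part of $z$ satisfies (\ref{eq:bal}) and belongs to $T(v)$. It vanishes on $R_2$, so it is zero.\qed
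\end{proof}

For $x\in P_s$ we write $d:=d((1,x))$. Then $d-1$ is the dimension of the smallest face of $P_s$ containing $x$. By Carath\'eodory's theorem, $(1,x)$ is a sum of at most $d$ extreme vectors of $\mathcal C$. Almost all points of the face need $d$ of them, since there are finitely many extreme rays.

Let $n_s\ge1$ be the number of non-target states that can be reached from $s$ using actions of $\supp x$. Each of them can reach the target using such actions \cite[Section 3]{GS}. Choosing in each an action that starts a shortest such route gives an invertible $n_s\times n_s$ submatrix of $J-P$. Hence
\begin{equation}\label{eq:d}
d\le m-n_s+1\le m .
\end{equation}

\section{A parallel flux decomposition theorem}\label{sec:main}

This section is devoted to the following result.

\begin{theorem}\label{th:main}
Let $x\in P_s$ and $0<\varepsilon\le1$. A deterministic algorithm of depth $(\varepsilon^{-1}\log m)^{O(1)}$ and work $(m/\varepsilon)^{O(1)}$ computes proper, deterministic and stationary policies $\Pi_1,\dots,\Pi_k$, positive weights $\lambda_1,\dots,\lambda_k$ of sum one, and elementary transition cycles $z_1,\dots,z_l$ such that
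\[
x=\sum_{j=1}^k\lambda_jx^{\Pi_j}+\sum_{j=1}^l z_j\qquad\text{and}\qquad k+l\le(1+\varepsilon)d .
\]
On rational input, all numbers computed have encoding length polynomial in the input length and $1/\varepsilon$. For fixed $\varepsilon$, this is an NC algorithm.
\end{theorem}

The proof needs one proposition, which we establish in section \ref{sec:algo}, and four lemmas.

\begin{proposition}\label{prop:core}
Let $1\le N\le2^\Lambda$, and let $W\subseteq\R^N$ be a linear subspace of dimension at least $N/\Lambda$. One can compute fast a point $y\in\one+W$ and a set $B$ of coordinates such that:
\begin{enumerate}
\item[(i)] $0\le y\le3\cdot\one$ and $y[B]=0$;
\item[(ii)] $|B|\ge\alpha N$, and the map $z\mapsto z[B]$ sends $W$ onto $\R^B$;
\item[(iii)] $y+z\ge0$ for all $z\in W$ with $z[B]=0$ and $\|z\|_\infty\le\beta$.
\end{enumerate}
\end{proposition}

In the next two lemmas, $Q=L\cap\R^N_+$ with $N\le2^\Lambda$.

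\begin{lemma}\label{lem:step}
Let $v\in Q$ be $\delta$-deep. Given a nonempty set $R$ that controls $v$ and satisfies $\dim D(v)\ge|R|/\Lambda$, one can compute fast a $\beta\delta$-deep point $v'\in Q$ with $v'\le3v$ and $\dim D(v')\le(1-\alpha)\dim D(v)$.
\end{lemma}
\begin{proof}
The map $z\mapsto(z_j/v_j)_{j\in R}$ is injective on $D(v)$, because $z[R]=0$ implies $\pm z\ge0$. Apply Proposition \ref{prop:core} to its image $W$, and let $v'-v$ be the preimage of $y-\one$. We have $0\le v'\le3v$ on $R$, hence everywhere. The vectors of $D(v')$ lie in $D(v)$ and vanish on $B$. By (ii), the dimension drops by at least $|B|\ge\alpha|R|\ge\alpha\dim D(v)$.

If $z\in D(v')$ and $\|z\|_\infty\le\beta\delta$, then $|z_j|\le\beta v_j$ for all $j$. By (iii), $v'+z$ is nonnegative on $R$, hence everywhere.\qed
\end{proof}

Deep points can be rounded without leaving their face. This will keep the numbers short.

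\begin{lemma}\label{lem:round}
Let $v\in Q$ be $\delta$-deep, with $\|v\|_\infty\le2^b$ and $N2^{-b}\le\delta/2$. Round the entries of $v$ down to multiples of $2^{-b}$, and let $\tilde v$ be the orthogonal projection of the result on $v+D(v)$. Then $\|\tilde v-v\|_\infty\le N2^{-b}$, and $\tilde v$ is a $\delta/2$-deep point of $Q$ with the same support as $v$.
\end{lemma}
\begin{proof}
The projection does not increase the Euclidean distance to $v$, which gives the bound. Since $\tilde v-v\in D(v)$, we get $|\tilde v_j-v_j|\le v_j/2$ for all $j$. The other claims follow.\qed
\end{proof}

This rounding takes $O(b)$ comparisons per entry, so it is fast when $b=\Lambda^{O(1)}$. We now obtain a parallel version of Carath\'eodory's theorem for arbitrary vectors.

\begin{lemma}\label{lem:cara}
Let $w_1,\dots,w_K$ span a space of dimension at most $r$. Let $0<\varepsilon\le1$ and $\Lambda\ge\max\{\log_2K,2/\varepsilon\}$. One can compute fast $\mu\in\R^K_+$ with $\sum_j\mu_jw_j=\sum_jw_j$ and $|\supp\mu|\le(1+\varepsilon)r$.
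\end{lemma}
\begin{proof}
Let $Q=\{\mu\ge0:\sum_j\mu_jw_j=\sum_jw_j\}$, and start from the $1$-deep point $\mu=\one$. The set $R=\supp\mu$ always controls $\mu$. As long as $|R|>(1+\varepsilon)r$, we have $\dim D(\mu)\ge|R|-r\ge\varepsilon|R|/2$, and we apply Lemma \ref{lem:step} followed by Lemma \ref{lem:round}. This happens at most $\Lambda/\alpha$ times, since $(1-\alpha)^{\Lambda/\alpha}K<1$. After $t$ rounds, the point is $(\beta/2)^t$-deep and its entries are at most $4^t$. So $b=\Lambda^{O(1)}$ suffices throughout.\qed
\end{proof}

We return to the SSP. Delete the coordinates outside the support of $(1,x)$, and rescale the $N\le m+1$ remaining ones so that $(1,x)$ becomes $\one$. This changes neither signs nor dimensions, and we keep the names $\mathcal K$ and $\mathcal C$. For the rest of the section,
\[
Q:=\{v\in\mathcal C:\one^Tv=N\},\qquad e(v):=\dim D(v)=d(v)-1,
\]
and $2^\Lambda\ge4N(N+1)$. We have $T(v)=\R v+D(v)$ for $v\in Q$, so Lemma \ref{lem:control} provides controlling sets. The vertices of $Q$ are the points with $e(v)=0$.

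We first decompose approximately. The algorithm alternates branching with Carath\'eodory reduction, as in the recombination method of Litterer and Lyons \cite{LL}.

\begin{lemma}\label{lem:approx}
Given $v^0\in Q$ with $v^0\ge\one/2$, one can compute fast a nonnegative combination $\bar v$ of at most $2(N+1)$ vertices of $Q$ with $\|\bar v-v^0\|_\infty\le1/(8N)$.
\end{lemma}
\begin{proof}
We maintain a list of pairs $(\lambda,v)$ with $\lambda\ge0$, $v\in Q$ and $\sum\lambda\le1$. It starts as the single pair $(1,v^0)$. We repeat the following three steps $16\Lambda/\alpha$ times.
\begin{enumerate}
\item Treat in parallel all pairs with $e(v)\ge1$. Lemma \ref{lem:control} gives a controlling set of size at most $3(e(v)+1)\le6e(v)$. Compute $v'$ by Lemma \ref{lem:step}, and put $v''=(4v-v')/3$. Then $v''\in Q$ and $v/3\le v''\le4v/3$. Replace $(\lambda,v)$ by $(\lambda/4,v')$ and $(3\lambda/4,v'')$.
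\item Apply Lemma \ref{lem:cara}, with $\varepsilon=1$, to the vectors $\lambda\cdot(v,e(v))\in\R^{N+1}$. Multiply the weights by the resulting coefficients. At most $2(N+1)$ weights stay positive, and we delete the other pairs.
\item Round all points by Lemma \ref{lem:round}, and round all weights down to multiples of $2^{-b}$.
\end{enumerate}
Steps 1 and 2 preserve $\sum\lambda v$, and therefore $\sum\lambda$. Step 3 changes each entry of $\sum\lambda v$ by $O(N^22^{-b})$. After $t$ rounds, every point is $\frac12(\beta/2)^t$-deep. We can thus fix $b=\Lambda^{O(1)}$ so that Lemma \ref{lem:round} always applies and the total rounding error is at most $1/(16N)$.

Let $\Phi=\sum\lambda e(v)$, which is initially at most $N$. Step 1 multiplies $\Phi$ by at most $1-\alpha/4$, step 2 preserves it, and step 3 does not increase it. At the end, $\Phi\le N\exp(-4\Lambda)\le1/(16N^2)$. The points that are not vertices have total weight at most $\Phi$ and entries at most $N$. Discarding them adds an error of at most $1/(16N)$.\qed
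\end{proof}

To remove the error, we decompose several points that surround $\one$ and combine the results.

\begin{proof}[of Theorem \ref{th:main}]
Choose $\Lambda=O(\log m+1/\varepsilon)$ with $\Lambda\ge2/\varepsilon$ and $2^\Lambda\ge4N(N+1)$. Let $\Gamma$ be the orthogonal projector on $\{z\in\mathcal K:\one^Tz=0\}$. The points $v^a=\one+\Gamma e_a/2$, one for each of the $N$ coordinates, lie in $Q$ and satisfy $v^a\ge\one/2$. Apply Lemma \ref{lem:approx} to all of them in parallel, and call the results $\bar v^a$.

For $z\in\mathcal K$ with average entry $z_{\rm av}$, put $\kappa_a(z)=2(z_a-z_{\rm av})+z_{\rm av}/N$. Then
\[
\sum_a\kappa_a(z)v^a=z,\qquad|\kappa_a(z)|\le4\|z\|_\infty,\qquad\kappa_a(\one)=1/N .
\]
Define the linear map $F:\mathcal K\to\mathcal K$ by $F(z)=\sum_a\kappa_a(z)\bar v^a$. It satisfies $\|F(z)-z\|_\infty\le\|z\|_\infty/2$ and $\|F(\one)-\one\|_\infty\le1/(8N)$. So $F$ is invertible, and $z^*=F^{-1}(\one)$ satisfies $\|z^*-\one\|_\infty\le1/(4N)$. Hence $\kappa_a(z^*)\ge0$ for all $a$.

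The identity $\one=\sum_a\kappa_a(z^*)\bar v^a$ now expresses $\one$ exactly as a nonnegative combination of at most $2N(N+1)$ vertices of $Q$. They lie in a space of dimension $d$, so Lemma \ref{lem:cara} reduces their number to at most $(1+\varepsilon)d$. Undo the scaling and apply Lemma \ref{lem:rays} to each term. The coordinate of action $0$ gives $\sum_j\lambda_j=1$. Every step is fast, and the claims about rational input are proved in Appendix \ref{app:size}.\qed
\end{proof}

Two choices of $\varepsilon$ recover the number of terms in \cite{GS}.

\begin{corollary}\label{cor:m}
A decomposition as in Theorem \ref{th:main} can be computed with strongly polynomial work
\begin{enumerate}
\item[(a)] with $k+l\le d$;
\item[(b)] with $k+l\le m$, in depth $((m/n_s)\log m)^{O(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\varepsilon=1/(2m)$. For (b), take $\varepsilon=n_s/(2m)$. Then $k+l\le d+\lfloor n_s/2\rfloor\le m$ by (\ref{eq:d}).\qed
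\end{proof}

We do not know whether $d$ terms can be reached in polylogarithmic depth, or even $m$ terms when $m/n_s$ is large.

\begin{corollary}
For every fixed $\varepsilon>0$ and rational data, the following can be computed in NC:
\begin{enumerate}
\item[(a)] given a proper, randomized and stationary policy, a lottery with the same flux over at most $(1+\varepsilon)m$ proper, deterministic and stationary policies;
\item[(b)] given a flow from a source to a sink in a digraph with $m$ arcs, none leaving the sink, an exact decomposition into at most $(1+\varepsilon)m$ paths and cycles.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (b) is the case of deterministic transitions. For (a), compute the flux $x$ by solving a linear system on the reachable states, and apply Theorem \ref{th:main}. Here ``the same flux'' must be understood as in \cite{GS}, that is, up to a transition cycle. The two fluxes are equal when the instance has no nonzero transition cycle, as in discounted instances.\qed
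\end{proof}

\section{Algorithms}\label{sec:algo}

It remains to prove Proposition \ref{prop:core}. We select many directions in $W$ that hardly interact, and we determine in advance which coordinate will block each of them. We then move along all of them together until the blocking coordinates are tiny. One linear system finally makes these coordinates zero.

\subsection{Two subroutines}

The first subroutine replaces independent random choices. It is an instance of a known technique for fooling small automata \cite{Nisan,KK,MRS,Siva}. A proof is included in Appendix \ref{app:fool}.

\begin{lemma}\label{lem:fool}
Let $E\subset[-1,1]$ be a finite multiset, let $c_1,\dots,c_K\in\R^k$, and let $M\ge1$ be an integer. With work polynomial and depth polylogarithmic in $k+K+M+|E|$, one can construct a multiset $\Omega$ of points of $E^k$ with the following property. For each $j$, a uniform $\xi\in E^k$ and a uniform $\omega\in\Omega$ can be coupled so that $|c_j^T(\xi-\omega)|\le\|c_j\|_\infty/M$ with probability at least $1-1/M$.
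\end{lemma}

\begin{corollary}\label{cor:disc}
Let $c_1,\dots,c_K\in\R^k$ with $k,K\le4^\Lambda$, and let $\rho\in(0,1)$ be rational with denominator $\Lambda^{O(1)}$. One can compute fast $\xi\in\{0,1\}^k$ with $|c_j^T(\xi-\rho\one)|\le\Lambda\|c_j\|$ for all $j$.
\end{corollary}
\begin{proof}
For independent Bernoulli variables of mean $\rho$, Hoeffding's inequality bounds the probability of a deviation above $(\Lambda-1)\|c_j\|$ by $2\exp(-2(\Lambda-1)^2)\le1/(4K)$. Apply Lemma \ref{lem:fool} with $M=4K$, and test all points of $\Omega$.\qed
\end{proof}

The second subroutine is a weak parallel form of restricted invertibility \cite{BoTz}. Its proof, in Appendix \ref{app:rows}, uses sampling by leverage scores \cite{SS}.

\begin{lemma}\label{lem:rows}
Let $A$ be a $k\times k$ matrix with $\Lambda^2\le k\le2^\Lambda$ and $\|A-I\|_F^2\le k/\Lambda^2$. One can select fast at least $k/2$ linearly independent rows of $A$ that form a matrix with a right inverse of norm $2^{O(\Lambda^2)}$.
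\end{lemma}

\subsection{Directions and their blocking coordinates}

Let $\Gamma$ now be the orthogonal projector on $W$. Since $\tr\Gamma\ge N/\Lambda$ and $\Gamma_{ii}\le1$, the set $I_0=\{i:\Gamma_{ii}\ge1/(2\Lambda)\}$ has at least $N/(2\Lambda)$ elements. For $i\in I_0$, let $u^i$ be a multiple of $\Gamma e_i$ with $\|u^i\|_\infty=\max_ju^i_j=1$. For a linear form $f$, let $\|f\|_W$ be the norm of its restriction to $W$. From $\|\Gamma e_i\|_\infty\ge\Gamma_{ii}=\|\Gamma e_i\|^2$ we get
\begin{equation}\label{eq:frame}
\|u^i\|^2\le2\Lambda,\qquad\sum_{i\in I_0}f(u^i)^2\le4\Lambda^2\|f\|_W^2 .
\end{equation}

Let $C_i=\{j:u^i_j\ge1/4\}$, so that $|C_i|\le32\Lambda$. These are the coordinates that may block a move along $-u^i$. To each pair $j<j'$ in $C_i$ we associate the linear form
\[
g(y)=y_j/u^i_j-y_{j'}/u^i_{j'} .
\]
Note that $g(u^i)=0$. If $\|g\|_W=0$, then $g$ is constant on $\one+W$ and we ignore it. Otherwise we rescale it so that $1/2\le\|g\|_W\le1$, and call it a {\em comparison of $i$}. (Divide by the $\ell_\infty$ norm of the vector of $W$ that represents $g$, and then by a power of two.) This rescaling is what lets us handle nearly parallel inequalities. Each $i$ has at most $512\Lambda^2$ comparisons.

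\begin{lemma}\label{lem:base}
One can compute fast a point $y^0\in\one+W$ with $\|y^0-\one\|_\infty\le1/4$ and a set $I_1\subseteq I_0$ with $|I_1|\ge|I_0|/2$, such that $|g(y^0)|\ge\Lambda^{-4}$ for every comparison $g$ of every $i\in I_1$.
\end{lemma}
\begin{proof}
Let $y^0=\one+\Gamma\xi/\Lambda$, where $\xi$ is at first uniform in $[-1,1]^N$. By Hoeffding's inequality, $|y^0_j-1|>1/5$ has probability at most $2\exp(-\Lambda^2/50)$. Hyperplane sections of a unit cube have volume at most $\sqrt2$ \cite{Ball}. So for a comparison $g$, the density of $g(\Gamma\xi)$ is at most $1/(\sqrt2\|g\|_W)\le\sqrt2$, and $|g(y^0)|<2\Lambda^{-4}$ has probability at most $6\Lambda^{-3}$.

Now apply Lemma \ref{lem:fool} to all these forms in $\xi$, with $M=N\Lambda^5$ and with $E$ a uniform grid of mesh $1/M$. Draw $\xi$ from $\Omega$. Then $\|y^0-\one\|_\infty>1/4$ has probability at most $1/4$, and each event $|g(y^0)|<\Lambda^{-4}$ has probability at most $7\Lambda^{-3}$. The expected fraction of indices $i$ with such a comparison is at most $3584/\Lambda\le1/4$. By Markov's inequality, some point of $\Omega$ has both required properties. We test all the points.\qed
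\end{proof}

For $i\in I_1$, let $j(i)$ minimize $y^0_j/u^i_j$ over $j\in C_i$, and put $\ell_i(y)=y_{j(i)}/u^i_{j(i)}$. Then $\ell_i(u^i)=1$ and $3/4\le\ell_i(y^0)\le5/4$. The index $j(i)$ remains a minimizer as long as no comparison of $i$ changes sign. This gives the following property.
\begin{itemize}
\item[$(*)$] Let $y\in\one+W$ satisfy $\ell_i(y)\ge0$ and $|g(y)-g(y^0)|\le\Lambda^{-4}$ for all comparisons $g$ of $i$. Then $y[C_i]\ge0$.
\end{itemize}

This already proves Proposition \ref{prop:core} when $N\le\Lambda^{110}$. Take any $i\in I_1$, and let $y=y^0-\ell_i(y^0)u^i$ and $B=\{j(i)\}$. Clearly (ii) holds, $y[B]=0$, and all entries of $y$ are at most $5/2$. For $z$ as in (iii), the vector $y+z$ is nonnegative on $C_i$ by $(*)$, and its other entries are at least $3/4-5/16-\beta>0$. From now on we assume $N>\Lambda^{110}$.

\subsection{Selecting directions that hardly interact}

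A {\em test} is a coordinate form $y\mapsto y_j$ or a comparison. There are at most $\Lambda^3N$ tests, and each has $\|f\|_W\le1$. Let $\tau=\Lambda^{-17}$. A test $f$ is {\em heavy for $i$} if $|f(u^i)|>\tau$, and {\em light for $i$} otherwise. Every coordinate in $C_i$ is heavy for $i$.

\begin{lemma}\label{lem:select}
One can compute fast a set $I_2\subseteq I_1$ with $|I_2|\ge N/\Lambda^{92}$ such that:
\begin{enumerate}
\item[(a)] for every test $f$, the sum of $f(u^i)^2$ over the $i\in I_2$ for which $f$ is light is at most $\Lambda^{-14}$;
\item[(b)] every coordinate is heavy for at most one $i\in I_2$;
\item[(c)] every comparison of an index in $I_2$ is light for all $i\in I_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each test $f$, form the vector indexed by $I_1$ whose entry is $f(u^i)^2$ if $f$ is light for $i$, and $0$ otherwise. By (\ref{eq:frame}), its sum is at most $4\Lambda^2$ and its norm is at most $2\Lambda\tau$. Apply Corollary \ref{cor:disc} with $\rho=\tau$ to these vectors and to $\one$. The set $I'=\{i:\xi_i=1\}$ has size at least $\tau|I_1|-\Lambda|I_1|^{1/2}\ge\tau|I_1|/2$. It satisfies (a), because $6\Lambda^2\tau\le\Lambda^{-14}$.

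For distinct $i,i'\in I'$, draw an arc from $i$ to $i'$ if some test that is heavy for $i'$ is either a comparison of $i$ or a coordinate heavy for $i$. By (\ref{eq:frame}), every out-degree is at most
\[
(512\Lambda^2+2\Lambda\tau^{-2})\cdot4\Lambda^2\tau^{-2}\le\Lambda^{72}.
\]
So at least half of the vertices have total degree at most $4\Lambda^{72}$. Let $I_2$ be a maximal independent set among these vertices. Then $|I_2|\ge|I'|/\Lambda^{73}\ge N/\Lambda^{92}$. Properties (b) and (c) follow from independence and from the fact that the comparisons of $i$ vanish on $u^i$.\qed
\end{proof}

The matrix $A=(\ell_i(u^{i'}))_{i,i'\in I_2}$ has unit diagonal. By (a) and (b), the squares of the other entries of each row sum to at most $16\Lambda^{-14}$. Lemma \ref{lem:rows} therefore gives a set $X_0\subseteq I_2$ with $|X_0|\ge|I_2|/2$ and the following property.
\begin{itemize}
\item[$(**)$] For every $c\in\R^{X_0}$, one can compute fast $\zeta\in W$ with $\ell_i(\zeta)=c_i$ for all $i\in X_0$ and $\|\zeta\|\le2^{O(\Lambda^2)}\|c\|_\infty$.
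\end{itemize}

\subsection{Moving to the boundary}

Lemma \ref{lem:select} bounds the interactions between directions in the Euclidean norm only. If we advanced along all directions, these interactions could still add up. In each round we therefore move backwards along some directions so as to cancel them, and then abandon those directions.

Let $h=\Lambda^3$ and $\sigma_t=2^{-t}\Lambda^{-5}$. Let $\rho_1=3/4$, and $\rho_t=\Lambda^{-4}$ for $t\ge2$. Round $t=1,\dots,h$ proceeds as follows.
\begin{enumerate}
\item Put $r_i=\ell_i(y^{t-1})-\sigma_t$ for $i\in X_{t-1}$.
\item For each test $f$, form the vector indexed by $X_{t-1}$ whose entry is $r_if(u^i)$ if $f$ is light for $i$, and $0$ otherwise. Apply Corollary \ref{cor:disc} with $\rho=\rho_t$ to these vectors and to $\one$.
\item With the resulting $\xi$, set
\[
y^t=y^{t-1}-\sum_{i\in X_{t-1}}r_i\Bigl(1-\frac{\xi_i}{\rho_t}\Bigr)u^i,\qquad X_t=\{i\in X_{t-1}:\xi_i=0\}.
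\]
\end{enumerate}
The {\em noise} of a test $f$ in round $t$ is the contribution to $f(y^t)-f(y^{t-1})$ of the indices for which $f$ is light. Adding up the moves along each direction, we write $y^h=y^0-\sum_{i\in X_0}\theta_iu^i$.

\begin{lemma}\label{lem:zoom}
\begin{enumerate}
\item[(a)] In round $t$, all $r_i$ are positive, every noise is at most $\sigma_t/16$ in absolute value, and $|\ell_i(y^t)-\sigma_t|\le\sigma_t/4$ for $i\in X_t$.
\item[(b)] $\ell_i(y^h)\ge\sigma_h$ for $i\in X_0\setminus X_h$.
\item[(c)] $-1/2\le\theta_i\le4/3$ for $i\in X_0$.
\item[(d)] $|X_h|\ge|X_0|/10$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use induction on $t$. By Lemma \ref{lem:select}(a) and the choice of $\xi$, every noise is at most $\Lambda^{-6}\max_i|r_i|/\rho_t$ in absolute value. For $t=1$ we have $0<r_i\le5/4$. For $t\ge2$, the induction hypothesis gives $\sigma_t/2\le r_i\le3\sigma_t/2$. In both cases the bound is at most $\sigma_t/16$.

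The coordinate $j(i)$ is light for all indices of $X_0$ other than $i$, and $u^i_{j(i)}\ge1/4$. So in round $t$, the other directions change $\ell_i$ by at most $\sigma_t/4$. If $\xi_i=0$, the move along $u^i$ alone would bring $\ell_i$ to $\sigma_t$.

(b) Let $i\in X_{t-1}\setminus X_t$. We have $\ell_i(y^{t-1})\ge3\sigma_t/2$. The move along $u^i$ in round $t$ increases $\ell_i$, and there is no later move along $u^i$. From round $t$ on, the other directions change $\ell_i$ by at most $\sum_{t'\ge t}\sigma_{t'}/4\le\sigma_t/2$.

(c) The first round contributes a value in $[-5/12,5/4]$. The others contribute at most $\sum_{t\ge2}\frac32\sigma_t\Lambda^4\le1/\Lambda$ in absolute value.

(d) Round $t$ removes at most $\rho_t|X_{t-1}|+\Lambda|X_{t-1}|^{1/2}$ indices. Since $|X_0|\ge\Lambda^{17}$, we get $|X_1|\ge|X_0|/5$ and then, inductively, $|X_t|\ge(1-2\Lambda^{-4})|X_{t-1}|$. Finally, $(1-2\Lambda^{-4})^h\ge1/2$.\qed
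\end{proof}

\begin{proof}[of Proposition \ref{prop:core}]
Use $(**)$ to find $\zeta\in W$ with $\ell_i(\zeta)=\ell_i(y^h)$ for $i\in X_h$ and $\ell_i(\zeta)=0$ for $i\in X_0\setminus X_h$. Then $\|\zeta\|\le2^{O(\Lambda^2)}\sigma_h\le\Lambda^{-6}$. We return
\[
y=y^h-\zeta,\qquad B=\{j(i):i\in X_h\}.
\]
By construction, $y[B]=0$. The coordinates $j(i)$ are distinct by Lemma \ref{lem:select}(b), so $|B|\ge N/(20\Lambda^{92})\ge\alpha N$. Together with $(**)$, this proves (ii).

Let $z$ be as in (iii), possibly zero, and put $y'=y+z$. For any test $f$, the total noise plus $f(z-\zeta)$ is at most $\Lambda^{-5}$ in absolute value. We distinguish two kinds of coordinates.

First let $i\in X_0$. By Lemma \ref{lem:select}(c), every comparison $g$ of $i$ satisfies $|g(y')-g(y^0)|\le\Lambda^{-5}$. Moreover, $\ell_i(y')=0$ if $i\in X_h$, and $\ell_i(y')\ge\sigma_h-4\beta\ge0$ otherwise. By $(*)$, $y'[C_i]\ge0$.

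Next let $j$ lie in none of the sets $C_i$ with $i\in X_0$. It is heavy for at most one $i\in X_0$. For that index, $-1\le u^i_j<1/4$, and so $\theta_iu^i_j\le1/2$ by Lemma \ref{lem:zoom}(c). Hence $y'_j\ge3/4-1/2-\Lambda^{-5}>0$.

This proves (iii) and $y\ge0$. In the same way, every coordinate of $y$ is at most $5/4+4/3+\Lambda^{-5}<3$, which completes (i). The algorithm consists of $O(\Lambda^3)$ fast steps.\qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKL} A. Agarwal, S. Khanna, H. Li, P. Patil, C. Wang, N. White, and P. Zhong. Parallel approximate maximum flows in near-linear work and polylogarithmic depth. In {\em SODA}, 2024.
\bibitem{AHSS} N. Anari, N. Hu, A. Saberi, and A. Schild. Sampling arborescences in parallel. In {\em ITCS}, 2021.
\bibitem{Ball} K. Ball. Cube slicing in $\R^n$. {\em Proc. Amer. Math. Soc.}, 97, 1986.
\bibitem{BM} P. A. Beling and N. Megiddo. Using fast matrix multiplication to find basic solutions. {\em Theoret. Comput. Sci.}, 205, 1998.
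\bibitem{Berk} S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. {\em Inform. Process. Lett.}, 18, 1984.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. {\em Math. Oper. Res.}, 16, 1991.
\bibitem{BGH} A. Borodin, J. von zur Gathen, and J. Hopcroft. Fast parallel matrix and GCD computations. {\em Inform. and Control}, 52, 1982.
\bibitem{BoTz} J. Bourgain and L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. {\em Israel J. Math.}, 57, 1987.
\bibitem{vdB} J. van den Brand. Unifying matrix data structures: simplifying and speeding up iterative algorithms. arXiv:2010.13888, 2020.
\bibitem{Cohen} E. Cohen. Approximate max-flow on small depth networks. {\em SIAM J. Comput.}, 24, 1995.
\bibitem{DKNOV} D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. V\'egh. Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073, 2026.
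\bibitem{Dobbins} M. G. Dobbins. A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. arXiv:1312.4411, 2013.
\bibitem{FR} E. A. Feinberg and U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. {\em Math. Oper. Res.}, 37:129--153, 2012.
\bibitem{GS} M. Guillot and G. Stauffer. The stochastic shortest path problem: a polyhedral combinatorics perspective. arXiv preprint, February 2017.
\bibitem{KK} D. R. Karger and D. Koller. (De)randomized construction of small sample spaces in NC. {\em J. Comput. System Sci.}, 55, 1997.
\bibitem{LTF} Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
\bibitem{LL} C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. {\em Ann. Appl. Probab.}, 22, 2012.
\bibitem{LM} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. {\em SIAM J. Comput.}, 44, 2015.
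\bibitem{Luby} M. Luby. A simple parallel algorithm for the maximal independent set problem. {\em SIAM J. Comput.}, 15, 1986.
\bibitem{MRS} S. Mahajan, E. A. Ramos, and K. V. Subrahmanyam. Solving some discrepancy problems in NC. {\em Algorithmica}, 29, 2001.
\bibitem{Nisan} N. Nisan. RL $\subseteq$ SC. {\em Comput. Complexity}, 4, 1994.
\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. {\em Math. Oper. Res.}, 12:441--450, 1987.
\bibitem{Siva} D. Sivakumar. Algorithmic derandomization via complexity theory. In {\em STOC}, 2002.
\bibitem{Spencer} J. Spencer. Six standard deviations suffice. {\em Trans. Amer. Math. Soc.}, 289, 1985.
\bibitem{SS} D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. {\em SIAM J. Comput.}, 40, 2011.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:fool}}\label{app:fool}

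We may assume that every $c_j$ is nonzero. Round each term $c_{ji}\xi_i$ down to a multiple of $\|c_j\|_\infty/(kM)$. A sum of rounded terms then takes at most $V=O(k^2M)$ values. If two assignments have the same rounded total, their true totals differ by at most $\|c_j\|_\infty/M$. It therefore suffices to reproduce the law of each rounded total within total variation distance $1/M$.

Let $q>(KV)^3$ be a prime. At each node of a balanced binary tree on the $k$ variables, we build a list of $q$ assignments of the variables below it. At a leaf, we repeat the elements of $E$ as evenly as possible, with error at most $|E|/q$.

At an inner node, index the product of the lists of the two children by $\mathbb F_q^2$. For uniform $a,a'\in\mathbb F_q^2$, the points $a+ta'$, $t\in\mathbb F_q$, are uniform and pairwise independent. Consider the at most $KV$ events stating that a given rounded partial sum takes a given value. By Chebyshev's inequality, the frequency of one such event among the $q$ points differs from its frequency in the product by more than $q^{-1/3}$ with probability at most $q^{-1/3}$. So some pair $(a,a')$ is accurate for all the events, and we find one by trying all pairs.

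Total variation errors add under convolution. The error at the root is therefore at most $k(|E|/q+Vq^{-1/3})$. This is at most $1/M$ for a suitable $q$ of polynomial size.\qed

\subsection{Proof of Lemma \ref{lem:rows}}\label{app:rows}

For a set $S$ of rows, let $G_S$ be the corresponding principal submatrix of $AA^T$, and let $\nu(S,\lambda)$ be the number of its eigenvalues smaller than $\lambda$. This number can be computed fast from the characteristic polynomial, because Descartes' rule of signs is exact when all roots are real.

If $\|A^Tz\|<\|z\|/2$, then $\|(A-I)^Tz\|>\|z\|/2$. Hence $AA^T$ has at most $4k/\Lambda^2$ eigenvalues below $1/4$. By interlacing, so does every $G_S$.

Fix a prime $q$ with $k<q\le2k$. Start with all the rows and with $\lambda=\Lambda^{-2}$. While $\nu:=\nu(S,\lambda)$ is positive, we find a set $Z\subseteq S$ with
\begin{equation}\label{eq:halve}
|Z|\le1539k/\Lambda^2\qquad\text{and}\qquad\nu(S\setminus Z,\lambda/(8q))\le\nu/2,
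\end{equation}
and we replace $(S,\lambda)$ by $(S\setminus Z,\lambda/(8q))$. There are at most $\Lambda+1$ rounds. At the end, $|S|\ge k/2$ and all eigenvalues of $G_S$ are at least $2^{-O(\Lambda^2)}$, as required.

To find $Z$, compute $H=\lambda(G_S+\lambda I)^{-1}$. Its trace is at most $4k/\Lambda^2+4\lambda k\le8k/\Lambda^2$. Let $\pi_i$ be $\min\{1,64H_{ii}\}$ rounded up to a multiple of $1/q$. For $a,a'\in\mathbb F_q$, let
\[
Z=\{i\in S:(a+ia')\bmod q<q\pi_i\}.
\]
We test (\ref{eq:halve}) for all $q^2$ sets, and we show that one of them passes.

Let $Y\subseteq\R^S$ be spanned by the eigenvectors of $G_S$ with eigenvalue below $\lambda$, and let $\Gamma$ be the orthogonal projector on $Y$. Then $\Gamma_{ii}\le2H_{ii}$. For uniform $a,a'$, the events $i\in Z$ are pairwise independent and have probabilities $\pi_i$. So $\mathbb E|Z|\le513k/\Lambda^2$, and the matrix $F=\sum_{i\in Z}(\Gamma e_i)(\Gamma e_i)^T/\pi_i$ satisfies
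\[
\mathbb E\|F-\Gamma\|_F^2=\sum_{i\in S}(1/\pi_i-1)\Gamma_{ii}^2\le\nu/32 .
\]
By Markov's inequality, for some $Z$ both quantities are at most three times these bounds. Fix such a $Z$. At most $3\nu/8$ eigenvalues of $F$ on $Y$ are below $1/2$. Since $\pi_i\ge1/q$, there is a subspace $Y'\subseteq Y$ of codimension at most $\nu/2$ on which $\|y[Z]\|^2\ge\|y\|^2/(2q)$.

Now let $z\in\R^S$ vanish on $Z$ and satisfy $z^TG_Sz<\lambda\|z\|^2/(8q)$. Then $\|z-\Gamma z\|^2<\|z\|^2/(8q)$, and so
\[
\|(\Gamma z)[Z]\|^2\le\|z-\Gamma z\|^2<\|\Gamma z\|^2/(4q).
\]
Thus $\Gamma z\notin Y'$. It follows that the span of the eigenvectors of $G_{S\setminus Z}$ with eigenvalue below $\lambda/(8q)$ maps injectively into $Y/Y'$. This proves (\ref{eq:halve}).\qed

\subsection{Encoding lengths}\label{app:size}

We store each vector and matrix with one common denominator, and we never reduce fractions. Each linear algebra operation is carried out on integers by the division-free method of \cite{Berk}, and it increases encoding lengths at most polynomially. We must check that this increase does not compound in the loops.

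Lemmas \ref{lem:fool} and \ref{lem:rows} pass only lists, index sets and the number $\lambda$ from one round to the next. Proposition \ref{prop:core} uses a constant number of linear algebra stages, together with the $h$ rounds that produce $y^h$. Once $\xi$ is known, such a round applies to $y^{t-1}$ an affine map whose coefficients depend only on the vectors $u^i$ and on $\xi$, $\sigma_t$ and $\rho_t$. Lengths therefore grow additively from round to round. So all numbers in Proposition \ref{prop:core} and Lemma \ref{lem:step} have length polynomial in $\Lambda$ and in the length of their input.

In Lemma \ref{lem:round}, the space $v+D(v)$ equals $\{y\in L:\supp y\subseteq\supp v\}$. Hence $\tilde v$ is computed only from $L$, a support, and a vector of $O(b)$-bit numbers. Every round of Lemmas \ref{lem:cara} and \ref{lem:approx} ends with this rounding, for a fixed $L$ and $b=\Lambda^{O(1)}$, and the weights in Lemma \ref{lem:approx} have $O(b)$ bits. The data passed to the next round thus obey a polynomial bound that does not depend on the round.

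These procedures are nested to constant depth, so all lengths are polynomial. Arithmetic and comparisons on integers of polynomial length are in NC. The algorithm of Theorem \ref{th:main} is therefore an NC algorithm whenever $1/\varepsilon$ is at most polylogarithmic in $m$.

\end{document}
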